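# The Price of Short Response Times in Interactive Knowledge Base Debugging

Claude

*Autonomous unpublished manuscript*

## Abstract

An interactive debugger locates the faulty axioms of a knowledge base (KB) by questioning a user. It should ask few questions and compute each one quickly. If the KB has $n$ minimal diagnoses, then $\log n$ questions are necessary. Reaching this bound by halving presupposes access to the diagnoses, which can be exponentially many and hard to find.

We give a randomized debugger that neither enumerates nor counts diagnoses. For a KB with $m$ axioms whose minimal conflict sets have size at most $c$, it makes $O(cm\log m)$ reasoner calls and asks $O(c\log n\log^2 m)$ queries in expectation. It always returns a minimal diagnosis that consists of faulty axioms only. Its queries are *dual queries*, which ask whether at least one of several axioms is correct. In classical logic, ordinary entailment queries suffice if consistency is the only requirement and there is at most one negative test case. For bounded $c$, the expected session length is within a factor $O(\log^2 m)$ of the best worst-case length for the given KB, although that optimum is NP-hard to approximate within $m^{1-\varepsilon}$.

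For large conflicts the bound is optimal up to a factor $O(\log c)$. If $c\ge a\log m$, $n\ge c^3$ and $c\log n\le\sqrt m$, then every black-box debugger with $m^a$ reasoner calls needs $\Omega\big(\frac{c}{\log c}\log n\log^2 m\big)$ yes/no questions in the worst case, already for Horn KBs. A black-box debugger with polynomially many calls that only asks whether all axioms of a set are correct can need $\Omega(m)$ queries even when $c$ and $n$ are constants.

## 1 Introduction

A faulty KB usually has many minimal diagnoses, that is, minimal sets of axioms whose removal restores the required properties. Only a domain expert can tell which of them is right. Interactive debuggers [11, 15] therefore alternate between computing a few *leading diagnoses* and asking a query that discriminates between them.

Rodler [11] names two goals for this process: short response times and good queries. His *canonical queries* are sets of KB axioms, and they can be optimized over the leading diagnoses without a reasoner. The total number of queries, however, is what matters to the user. Three obstacles stand between a good single query and a short session:

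(a) A query that halves the leading diagnoses need not come close to halving all diagnoses.

(b) Deciding whether there is a further diagnosis is NP-hard, even when reasoning is easy [9].

(c) Locating $d$ faulty axioms by group testing [6] avoids diagnoses altogether, but costs about $d\log(m/d)$ queries. This can be linear in $m$ when there are only two diagnoses.

The underlying question is thus the following. *How many queries are needed if the debugger may make only polynomially many reasoner calls?* Let $m$ be the number of axioms, $n$ the number of minimal diagnoses and $c$ the largest size of a minimal conflict set. Our answer has three parts.

1. With dual queries, $O(cm\log m)$ reasoner calls and $O(c\log n\log^2m)$ expected queries suffice in every monotonic logic (Theorem 1). The size of the true diagnosis plays no role, and this diagnosis need not be minimal.
2. If the $k$ minimal conflict sets are given and the true diagnosis is minimal, then $O(\log n\log^2(mk))$ expected dual queries about conjunctions of axioms suffice, whatever $c$ is (Theorem 2).
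3. For black-box debuggers with $m^a$ calls, the first bound is optimal up to a factor $O(\log c)$ when $a\ge2$, $c\ge a\log m$, $n\ge c^3$ and $c\log n\le\sqrt m$ (Theorem 3). In this range both factors $\log m$ are necessary.

The idea behind the upper bound is to search for *correct* axioms. Finding a diagnosis that spares a given set of correct axioms is easy, since a greedy pass does it. We repeatedly compute one such diagnosis and give its axioms a chance to be cleared by the user. An axiom's chance doubles each time it is blamed. The number $n$ enters only in the analysis.

Section 2 fixes the model. Section 3 discusses related work and then presents the algorithm and the lower bounds. Section 4 concludes.

## 2 Preliminaries

Logarithms are binary, and $\ln$ is the natural logarithm.

### 2.1 Assumptions

As in [11], entailment is monotonic, idempotent and extensive. The user has a fixed *intended KB* in mind and answers truthfully. We count every question put to the user, whatever its length and whether or not it eliminates a diagnosis.

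### 2.2 Knowledge Base Debugging: Basics

A *diagnosis problem instance* (DPI) $\langle K,B,P,N\rangle_R$ consists of possibly faulty axioms $K$, background knowledge $B$, positive and negative test cases $P$ and $N$, and requirements $R$ such as consistency. Let $U_P$ be the union of the positive test cases.

**Definition 1.** A set $S\subseteq K$ is *valid* if $S\cup B\cup U_P$ meets $R$ and entails no test case in $N$. An invalid set is a *conflict set*. A set $D\subseteq K$ is a *diagnosis* if $K\setminus D$ is valid. A *reasoner call* decides whether a given subset of $K$ is valid.

Subsets of valid sets are valid, so the diagnoses are the sets that meet all conflict sets [10]. We assume that $\emptyset$ is valid and that $n\ge2$. The axioms of $K$ are kept in a fixed order.

**Lemma 1.** *Given a valid set $A$, a minimal diagnosis disjoint from $A$ can be found with at most $m$ reasoner calls.*

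*Proof.* Start from $A$ and add the other axioms one at a time, skipping each axiom whose addition makes the set invalid. The result is a maximal valid set. Return its complement. ∎

### 2.3 Interactive Knowledge Base Debugging: Basics

The intended KB $K_{\mathrm{int}}$ entails $B\cup U_P$, meets $R$ and entails no negative test case. An axiom is *correct* if $K_{\mathrm{int}}$ entails it, and *faulty* otherwise. We write $T$ for the set of correct axioms of $K$ and $F=K\setminus T$ for the *true diagnosis*. The set $T$ is valid.

An *ordinary query* is a set $Q$ of formulas, and the user says whether $K_{\mathrm{int}}\models Q$. If $Q\subseteq K$, it is an *explicit-entailments query*. The canonical queries of [11] and their minimizations are of this kind.

**Problem Definition 1.** Given a DPI and access to the user, find a minimal diagnosis $D\subseteq F$.

If $F$ is minimal, this means identifying $F$. A *debugger* is a possibly randomized algorithm that always solves this problem. The next proposition gives the benchmark.

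**Proposition 1.**

1. *With unlimited reasoner calls, $\lceil\log n\rceil$ unrestricted yes/no questions suffice.*
2. *On every DPI, every debugger asks at least $\log n$ questions in expectation for some user whose true diagnosis is minimal.*
3. *For every $\varepsilon>0$, it is NP-hard to approximate $\lceil\log n\rceil$ within a factor $m^{1-\varepsilon}$, even for propositional Horn DPIs with $c=2$.*

*Proof.* Ad 1: List the minimal diagnoses and use binary search to find the first one contained in $F$.

Ad 2: For a minimal diagnosis $D$, the intended KB $(K\setminus D)\cup B\cup U_P$ has $F=D$. For this user, $D$ is the only permitted output. Once the coins are fixed, these $n$ users reach distinct leaves of a binary tree. The mean depth of $n$ leaves is at least $\log n$.

Ad 3: Take a graph $G$ with $w$ vertices and independence number $\alpha$, and attach a pendant vertex to each vertex. Use the vertices as atomic axioms, and put $\neg u\vee\neg v$ into $B$ for every edge $uv$. The maximal valid sets correspond bijectively to the independent sets of $G$. Hence $\alpha\le\log n\le\alpha\log(w+1)$. Approximating $\alpha$ within $w^{1-\delta}$ is NP-hard for every $\delta>0$ [17]. ∎

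## 3 Query Computation

After reviewing earlier work (Section 3.1), we introduce dual queries (Section 3.2) and present and analyze the debugger (Section 3.3). We then treat explicitly given conflicts (Section 3.4) and prove the lower bounds (Sections 3.5 and 3.6).

### 3.1 Related Work

Query selection in diagnosis is usually based on one-step lookahead over leading diagnoses [5, 15]. The methods of [11–14] make this step efficient and optimize the resulting query. Their guarantees concern the next query. We know of no earlier debugger with polynomially many reasoner calls whose session length is bounded by a polynomial in $c$, $\log n$ and $\log m$.

Explicit-entailments queries are group tests. If all $n$ diagnoses are listed and have size at most $d$, then $\lceil\log n\rceil+d-1$ such tests identify the true one among them [16]. In exact learning, halving can be implemented by sampling consistent hypotheses with an NP oracle [2]. A validity check does not provide such samples.

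The closest relative of our upper bound is a protocol of Kane, Livni, Moran and Yehudayoff [7]. By boosting, it decides whether a sample of size $M$, split between two parties, is consistent with a hypothesis class. It transmits $\tilde O(d\kappa^2\log M)$ examples, where $d$ is the VC dimension and $\kappa$ is a Helly-type parameter analogous to our $c$. Their model does not bound computation. Our bound is linear in $c$, and our hypotheses are constrained by correct axioms only, which is what makes them easy to find.

The doubling of weights goes back to Clarkson [4]. Lemma 3 is an adaptive form of the Occam argument [1]. Describing a superset of an independent set by a few of its elements is the idea of Kleitman and Winston [8]. The instances in Section 3.6 follow the hidden-solution construction of Lawler, Lenstra and Rinnooy Kan [9]. The nested construction of Section 3.5 is, to our knowledge, new.

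### 3.2 Dual Queries

An explicit-entailments query asks whether all axioms of a set are correct. We use its mirror image.

**Definition 2.** The *dual query* for $S\subseteq K$ asks whether at least one axiom of $S$ is correct.

A user who can classify single axioms can answer both types, and in the worst case reads $|S|$ axioms for either. Like a canonical query, a dual query partitions the minimal diagnoses without any reasoning. If the true diagnosis is a minimal diagnosis $D$, the answer is negative exactly when $S\subseteq D$.

To cover ordinary queries in the same proof, we use a slightly more general notion.

**Definition 3.** An *acceptance family* is a family $\mathcal A$ of valid subsets of $K$ such that

- $\emptyset\in\mathcal A$ and $\mathcal A$ is closed under subsets, and
- $A\in\mathcal A$ and $v\in T$ imply $A\cup\{v\}\in\mathcal A$.

For $A\in\mathcal A$, the question $\mathrm{ANY}(A,S)$ asks whether $A\cup\{v\}\in\mathcal A$ for some $v\in S$.

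**Proposition 2.**

1. *The subsets of $T$ form an acceptance family, for which $\mathrm{ANY}(A,S)$ is the dual query for $S$.*
2. *If $K$ and $K_{\mathrm{int}}$ are sets of $\mathcal{ALC}$ concept inclusions, then the dual query for $S$ is equivalent to the ordinary query for the first-order disjunction of $S$.*
3. *In classical propositional or first-order logic, if $R=\{\text{consistency}\}$ and $|N|\le1$, then there is an acceptance family for which every question $\mathrm{ANY}(A,S)$ is answered by one ordinary query.*

*Proof.* Ad 1: This is immediate, since $T$ is valid.

Ad 2: If some $v\in S$ is correct, the disjunction is entailed. Otherwise choose, for each $v\in S$, a model of $K_{\mathrm{int}}$ that violates $v$. The disjoint union of these models is a model of $K_{\mathrm{int}}$ that violates all of $S$.

Ad 3: Let $\nu$ be the conjunction of the negative test case, or $\bot$ if $N=\emptyset$. Put $\mathcal A=\{A\subseteq K: K_{\mathrm{int}}\cup A\not\models\nu\}$. Its members are valid because $K_{\mathrm{int}}\models B\cup U_P$, and the conditions of Definition 3 clearly hold. The answer to $\mathrm{ANY}(A,S)$ is negative exactly when $K_{\mathrm{int}}$ entails
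$$\Big\{\big(\textstyle\bigwedge A\wedge v\big)\to\nu \;:\; v\in S\Big\}.\qquad ∎$$

### 3.3 The Algorithm

Algorithm 1 maintains a set $A$ of *accepted* axioms, a set $X$ of *rejected* axioms, and a counter $\sigma(v)$ that records how often $v$ has been blamed. We call one iteration of the outer loop a *round*. The algorithm needs to know neither $c$ nor $n$.

```
Algorithm 1: Debugging without enumerating diagnoses
Input:  a DPI with m axioms; a user who answers ANY(A,S)
Output: a minimal diagnosis consisting of faulty axioms

 1  h ← ⌈log m⌉;  A ← ∅;  X ← ∅;  σ(v) ← 0 for all v ∈ K
 2  while K \ X is invalid do
 3      D ← a minimal diagnosis disjoint from A          (Lemma 1)
 4      S ← ∅
 5      for v ∈ D \ X do
 6          σ(v) ← σ(v) + 1
 7          with probability 2^(σ(v) − h), add v to S
 8      while S ≠ ∅ and ANY(A,S) do
 9          by binary search over the prefixes of S,
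              find the first v ∈ S with ANY(A,{v})
10          move the axioms before v from S to X
11          move v from S to A
12      X ← X ∪ S
13  return a minimal diagnosis disjoint from K \ X       (Lemma 1)
```

**Example 1.** The running example of [11] has seven axioms and the minimal conflict sets $\{1,2,3\}$, $\{2,4\}$, $\{2,7\}$ and $\{3,5,6,7\}$. Here $h=3$. Let $F=\{1,4,7\}$ and use dual queries.

The first round blames $\{3,4,7\}$. Suppose that only axiom 3 is selected. It is accepted. The second round blames $\{2,7\}$, and the selection probabilities are $1/4$ and $1/2$. If both are selected, then 2 is accepted and 7 is rejected. The third round blames $\{1,4,7\}$. If 1 and 4 are selected, one negative answer rejects both and ends the session.

Throughout the algorithm we have $A\in\mathcal A$, so $A$ is valid and line 3 is well defined. An axiom $v$ is rejected only when $A\cup\{v\}\notin\mathcal A$, so $X\subseteq F$. When $\sigma(v)$ reaches $h$, the axiom is selected with certainty and joins $A$ or $X$. After that its counter never changes.

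We first bound the number of rounds, and then the work per round.

**Lemma 2.** *For every conflict set $C$, the set $X$ meets $C$ after at most $|C|h$ rounds. In particular, there are at most $ch$ rounds.*

*Proof.* Suppose that $C\cap X=\emptyset$ at the start of a round. Then $K\setminus X$ is invalid, so the round takes place. The diagnosis $D$ meets $C$, so the counter of some axiom of $C$ increases. The counters in $C$ sum to at most $|C|h$. Once $X$ meets all minimal conflict sets, the loop ends. ∎

**Lemma 3.** *For every $t$, the expected number of axioms accepted in round $t$ is at most $\ln n+2$. A round that does not take place counts as zero.*

*Proof.* We may view a round as a sequence of *trials*, one for each $v\in D\setminus X$ in the fixed order. A trial selects $v$ with probability $p=2^{\sigma(v)-h}$. A selected axiom is accepted if $A\cup\{v\}\in\mathcal A$ for the current $A$, and is rejected otherwise. This gives the same sets as lines 5–12.

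Call a trial *live* if $A\cup\{v\}\in\mathcal A$ when it starts. Let $y(v)$ be the sum of the probabilities of the live trials of $v$ so far. For each minimal diagnosis $E$, put
$$M_E=\exp\Big(\sum_{v\in E}y(v)\Big)\cdot\mathbf 1[A\cap E=\emptyset],\qquad \Phi=\sum_E M_E .$$

Only a live trial of some $v\in E$ changes $M_E$. It multiplies $M_E$ by $e^p$ with probability $1-p$, and by $0$ otherwise. Since $(1-p)e^p\le1$, the process $M_E$ is a supermartingale with initial value 1.

Let $\Phi_t$ be the value of $\Phi$ at the start of round $t$, or at termination if that comes first. The number of trials is bounded, so $\mathbb E[\Phi_t]\le n$. Moreover $\Phi_t\ge1$, because some minimal diagnosis is disjoint from the valid set $A$.

Now condition on the history before round $t$, and let $D$ be the diagnosis used in that round. As $D\cap A=\emptyset$, we have
$$\sum_{v\in D}y(v)=\ln M_D\le\ln\Phi_t .$$

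An axiom $v\in D\setminus X$ can be accepted in this round only if $A\cup\{v\}\in\mathcal A$ at its start. In that case all earlier trials of $v$ were live, because $A$ only grows and $\mathcal A$ is closed under subsets. If there were $j$ such trials, then
$$y(v)=\sum_{i=1}^{j}2^{i-h}=2^{j+1-h}-2^{1-h}.$$
So $v$ is now selected with probability $y(v)+2^{1-h}$.

The conditional expectation of the number of accepted axioms is therefore at most $\ln\Phi_t+m2^{1-h}\le\ln\Phi_t+2$. Jensen's inequality gives $\mathbb E[\ln\Phi_t]\le\ln n$. ∎

**Theorem 1.** *For every DPI and every acceptance family, Algorithm 1 returns a minimal diagnosis contained in $F$. With $h=\lceil\log m\rceil$, it makes at most $(ch+1)(m+1)$ reasoner calls and otherwise runs in polynomial time. The expected number of questions is at most*
$$ch\big(1+(h+1)(\ln n+2)\big)=O(c\log n\log^2m).$$

*Proof.* At termination $K\setminus X$ is valid, so line 13 returns a minimal diagnosis inside $X\subseteq F$. Each round uses at most $m+1$ calls, and so do the last loop test and line 13 together. Each accepted axiom costs at most $h+1$ questions, and each round costs at most one further question. Now apply Lemmas 2 and 3. ∎

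**Corollary 1.** *On every DPI and for every user, the expected number of dual queries of Algorithm 1 is at most $O(c\log^2m)$ times the worst-case expected number of questions of any debugger on that DPI. If validity is decidable in polynomial time, the whole session runs in polynomial time.*

*Proof.* Combine Theorem 1 with Propositions 1(2) and 2(1). ∎

For $c=2$, the algorithm thus comes within $O(\log^2m)$ of an optimum whose value cannot be approximated within $m^{1-\varepsilon}$ unless P = NP. There is no contradiction, because one user may have a much shorter session than the worst user.

**Remark 1.** Users may be willing to name the first correct axiom of a list, in analogy to the answering types studied in [13]. Then line 9 needs no binary search, and the expected number of interactions drops to $O(c\log n\log m)$.

### 3.4 Explicitly Given Conflict Sets

Lemma 3 does not involve $c$. This allows us to remove the factor $c$ when the conflict sets are known.

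**Theorem 2.** *Suppose that all $k$ minimal conflict sets are given and that $F$ is a minimal diagnosis. Then $F$ can be identified in time polynomial in $m$ and $k$ with $O(\log n\log^2(mk))$ expected dual queries about conjunctions of axioms.*

*Proof.* Call a set of axioms an *item* if it is a singleton, or if it is a nonempty set $C\setminus\{v\}$ for a minimal conflict set $C$ and some $v\in C$. There are $m'\le m(k+1)$ items. An item is correct if it is contained in $T$. A family of items is valid if its union is valid, which can be checked against the list of conflicts.

Every maximal valid family consists of all items inside some maximal valid subset of $K$. Since singletons are items, this correspondence is a bijection. The item problem therefore has exactly $n$ minimal diagnoses.

Run Algorithm 1 on the items with dual queries, and stop after at most $2h'$ rounds, where $h'=\lceil\log m'\rceil$. By Lemma 3, the expected number of queries is $O(h'^2\log n)$.

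Let $x\in F$. As $T$ is a maximal valid set, there is a minimal conflict set $C\ni x$ with $C\setminus\{x\}\subseteq T$. The item $\{x\}$, together with $C\setminus\{x\}$ if that set is nonempty, forms an invalid family of at most two items. By Lemma 2, one of them has been rejected. Correct items are never rejected, so it is $\{x\}$. Hence $F$ consists exactly of the axioms whose singletons were rejected. ∎

### 3.5 A Lower Bound for Black-Box Debuggers

A *black-box debugger* knows $K$, $P$, $N$ and $R$, but learns about $B$ only through reasoner calls. It may ask any yes/no question about $T$.

In the instances below, the axioms are atoms, $P=N=\emptyset$, the only requirement is consistency, and $B$ consists of negative clauses. The intended KB is $T\cup\{\neg v:v\in F\}$, so every ordinary query is a question about $T$.

A full Horn reasoner would give no extra power. Whether $B$ and a given Horn theory entail a given Horn clause can be decided by forward chaining in that theory, followed by one validity check.

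**Theorem 3.** *There are constants $\gamma>0$ and $m_0$ such that the following holds whenever*
$$m\ge m_0,\qquad n\ge c^3,\qquad c\log n\le\sqrt m,\qquad m\le\tau\le m^{c/200}.$$
*Consider the propositional Horn DPIs with $m$ axioms, at most $n$ minimal diagnoses and minimal conflict sets of size at most $c$. Every black-box debugger that makes at most $\tau$ reasoner calls on these DPIs asks at least*
$$\gamma\cdot\frac{c}{\log c}\cdot\log n\cdot\log m\cdot\min\Big\{\log m,\ \frac{c\log m}{\log\tau}\Big\}$$
*questions in expectation on one of them, for a user whose true diagnosis is minimal.*

The construction gives every axiom a hidden level. To see past one level, the debugger must name many correct axioms at once. Each of these costs $\Omega(\log m)$ bits from the user, and most of them are useless for the next level. Conflict sets keep size $c$ however many levels there are.

*Proof.* Throughout, $m$ is sufficiently large, and $o(1)$ is uniform in the other parameters.

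**Step 1: Parameters.** Put
$$L=\Big\lfloor\frac{\log n}{3\log c}\Big\rfloor,\quad s=\Big\lfloor\frac m{Lc}\Big\rfloor,\quad \beta=\frac{\tau^{-16/c}}{16},\quad \rho=s^{-1/4},\quad \ell=\Big\lfloor\frac{\log s}{16+64(\log\tau)/c}\Big\rfloor .$$
The hypotheses give $L\ge1$, $s\ge\sqrt m$ and $1\le\ell\le\min\{c,\log s\}$. They also give
$$\beta^\ell\ge s^{-1/4},\qquad \ell=\Omega\Big(\min\Big\{\log m,\frac{c\log m}{\log\tau}\Big\}\Big).$$
It therefore suffices to prove a lower bound of $\Omega(cL\ell\log m)$.

**Step 2: A random instance.** Form $L$ *modules*, each with $c$ *columns* of $s$ axioms. Any leftover axioms are correct and occur in no conflict. Every axiom in a module independently receives

- a *level* in $\{1,\dots,\ell+1\}$, with $\Pr[\text{level}\ge j]=\beta^{j-1}$, and
- independently of its level, a *status*, which is correct with probability $\rho$ and faulty otherwise.

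A *transversal* of a module contains one axiom from each of its columns. The minimal conflict sets are the transversals in which some axiom of minimum level is faulty. For each of them, $B$ contains the clause that forbids it. Clearly $T$ is valid.

Within a module, let $V_{j,i}$ be the set of axioms of column $i$ with level at least $j$. A set $S$ contains a conflict of this module exactly when

> $(*)$ for some $j$, the set $S$ contains a faulty axiom of the module with level $j$ and meets each of $V_{j,1},\dots,V_{j,c}$.

Consider a valid subset $S$ of the module that contains a faulty axiom, and let $j$ be the least level of such an axiom. By $(*)$, $S$ misses some $V_{j,i}$. Conversely, a set that avoids $V_{j,i}$ and all faulty axioms of level below $j$ is valid.

So a minimal diagnosis of the module is either its set of faulty axioms or is determined by a pair $(j,i)$. There are at most $c(\ell+1)+1\le c^3$ possibilities. The whole DPI has at most $c^{3L}\le n$ minimal diagnoses.

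Call the instance *regular* if every column has at least $s^{3/4}/2$ axioms of level $\ell+1$, at least one of which is correct. For one column, the first condition fails with probability at most $e^{-s^{3/4}/8}$ by the Chernoff bound. The second fails with probability at most $e^{-\sqrt s}$. Hence the instance is regular with probability $1-o(1)$.

In a regular instance, each faulty axiom forms a conflict with correct top-level axioms from the other columns. So $F$ is a minimal diagnosis, and the debugger must output $F$.

Put $q=\lfloor cL\ell(\log m)/80\rfloor$. Fix a deterministic debugger, cut off after $q$ questions and $\tau$ calls. We show that, with probability $1-o(1)$, the instance is irregular or the debugger does not output $F$.

**Step 3: A simulated reasoner.** The simulator keeps a *stage* for each module, initially 1. At stage $j\le\ell$, the axioms of level below $j$ are *open*, which means that their levels and statuses have been read. The sets $V_{j',i}$ with $j'\le j$ are then known. At stage $\ell+1$, all axioms of the module are open.

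A call $S$ is handled module by module. At stage $\ell+1$, the true verdict for the module is known. At stage $j\le\ell$, there are three cases.

(a) If $S$ misses some $V_{j,i}$, then $(*)$ can hold only for a smaller level. The true verdict is computed from the open data.

(b) Otherwise let the *probe* $Y$ consist of the first axiom of each set $S\cap V_{j,i}$. If fewer than $c/2$ axioms of $Y$ are correct, the verdict is "invalid".

(c) If at least $c/2$ axioms of $Y$ are correct, the stage is raised to $j+1$ and the call is handled again in this module.

The set $S$ is reported valid if no module declares it invalid.

Call a probe at stage $j$ *bad* if at least $c/4$ of its axioms have level above $j$. The simulated run depends on the levels only through the open data. In particular, the user's answers depend on the statuses alone. So, conditional on all statuses and on the run so far, the axioms of a probe independently have level above $j$ with probability $\beta$.

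A probe is thus bad with probability at most $2^c\beta^{c/4}=\tau^{-4}$. There are at most $\tau L+L\ell\le2\tau^2$ probes. With probability $1-o(1)$, none is bad.

Suppose that no probe is bad. In case (b), the probe then contains a faulty axiom of level exactly $j$, so it is a conflict and the verdict is right. The simulated run therefore equals the real run. In case (c), the probe contains more than $c/4$ correct axioms of level exactly $j$.

**Step 4: Counting.** Fix the levels so that every column has at least $s^{3/4}/2$ top-level axioms. Only the statuses remain random.

A *script* specifies $q$ answers of the user. For each module and each $j\le\ell$, it also specifies the call at which the stage is raised from $j$, or says that this never happens. There are at most $2^q(\tau+1)^{L\ell}$ scripts.

The *scripted run* proceeds like the simulated run, but takes the user's answers and the choices between (b) and (c) from the script. It reads a status only when that axiom is opened. A script *succeeds* if, in its run,

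1. every probe that raises a stage $j$ contains more than $c/4$ correct axioms of level $j$, and
2. the output is $F$.

By Step 3, if no probe is bad and the debugger outputs $F$, then some script succeeds.

Fix a script and put $\theta=2^c\rho^{c/4}=2^cs^{-c/16}<1$. A probe that raises stage $j$ is determined before level $j$ of its module is opened. It therefore satisfies condition 1 with conditional probability at most $\theta$.

If a module never reaches stage $\ell+1$, its top-level statuses are never read. The output agrees with them with conditional probability at most
$$(1-\rho)^{cs^{3/4}/2}\le e^{-c\sqrt s/2}\le\theta^\ell ,$$
independently for different such modules.

To combine these estimates, start with the value 1. At every raise, multiply it by $1/\theta$ if condition 1 holds for that probe, and by $0$ otherwise. At the end, for every unfinished module, multiply it by $\theta^{-\ell}$ if the output agrees with the module's top-level statuses, and by $0$ otherwise.

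The final value has expectation at most 1. If the script succeeds, each module contributes a factor of at least $\theta^{-\ell}$. By Markov's inequality, the script succeeds with probability at most $\theta^{L\ell}$.

Finally,
$$\log\big((\tau+1)\theta\big)\le \frac{c\log m}{200}+1+c-\frac{c\log m}{32}\le-\frac{c\log m}{40}.$$
The probability that some script succeeds is thus at most $2^{\,q-cL\ell(\log m)/40}=o(1)$. This proves the claim made at the end of Step 2.

**Step 5: Randomized debuggers.** Suppose that a debugger asked at most $q/2$ questions in expectation on every regular instance. On each of them, it would output $F$ within $q$ questions with probability at least $1/2$. Fixing its coins suitably would give a deterministic debugger that contradicts the claim. ∎

**Corollary 2.** *Fix $a\ge2$. Let $m$ be large, $c\ge a\log m$, $n\ge c^3$ and $c\log n\le\sqrt m$. For black-box debuggers with $m^a$ reasoner calls, the optimal worst-case expected number of questions lies between*
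$$\Omega\Big(\frac c{\log c}\log n\log^2m\Big)\quad\text{and}\quad O(c\log n\log^2m).$$

*Proof.* Apply Theorem 3 with $\tau=m^a$. For the upper bound, Algorithm 1 makes at most $m^2$ calls in this range. ∎

### 3.6 Explicit-Entailments Queries and White-Box Debuggers

Two questions remain. Could canonical queries replace dual queries? And could the factor $c$ be avoided by looking inside $B$? The next two propositions answer both negatively, the second under a complexity assumption.

**Proposition 3.** *Let $m=cs$ with $c,s\ge2$, and let $\tau+1\le s^c/4$. There is a family of Horn DPIs with $m$ axioms, minimal conflict sets of size $c$ and $c+1$ minimal diagnoses, with the following properties.*

1. *If the diagnoses are known and the true one is minimal, then $c$ explicit-entailments queries identify it.*
2. *Every black-box debugger that makes at most $\tau$ calls and asks only explicit-entailments queries needs at least $s/8$ queries in expectation on some member of the family, for a user whose true diagnosis is minimal.*

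*Proof.* Take $c$ columns of $s$ atoms and a uniformly random transversal $Y$. Declare all other transversals to be conflicts. A set is then valid exactly when it misses a column or equals $Y$. The minimal diagnoses are the $c$ columns and $K\setminus Y$.

Ad 1: The query $K\setminus D$ is answered positively exactly when $D$ is the true diagnosis.

Ad 2: Let $T=Y$ and fix the debugger's coins. Consider the run in which every nonempty query is denied and every set that meets all columns is reported invalid. This run does not depend on $Y$.

A query is answered differently in the real run with probability at most $1/s$, and a call with probability at most $s^{-c}$. An output of the fixed run is right with probability at most $s^{-c}$. So the debugger finishes correctly within $s/4$ queries with probability at most $1/4+(\tau+1)s^{-c}\le1/2$. ∎

For a fixed integer $a\ge2$, take $\tau=m^a$ and $c=a+1$. Then explicit-entailments queries need $\Omega(m)$ questions, whereas Algorithm 1 needs $O(\log^2m)$.

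For the second question, we assume that uniquely satisfiable 3-CNF formulas with $w$ variables cannot be solved in randomized time $2^{o(w)}$. By [3], this follows from the randomized Exponential Time Hypothesis.

**Proposition 4.** *Under this assumption, there is no $\varepsilon>0$ for which a polynomial-time debugger for propositional Horn DPIs, with full access to $B$, asks at most $c^{1-\varepsilon}(\log n\log m)^{O(1)}$ yes/no questions in expectation.*

*Proof.* Given such a formula with $w\ge2$, let $K$ consist of one atom for each literal. Let $B$ contain the following Horn rules:

- each of the two literals of variable $i$ implies an atom $g_i$;
- the two literals of a variable together imply an atom $b$;
- for each clause, the complements of its literals together imply $b$;
- $b\wedge g_1\wedge\dots\wedge g_w\to\bot$.

A subset of $K$ is valid exactly when it omits both literals of some variable or is the satisfying assignment. Hence $m=2w$, $n=w+1$ and $c\le w+1$. The assumed debugger asks at most $q=o(w)$ questions in expectation.

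Choose its coins once, and run it under its polynomial time bound on all answer sequences of length $\lceil 2q\rceil$. One of these sequences belongs to the user whose correct axioms form the satisfying assignment. With probability at least $1/2$, that run terminates and reveals the assignment. The total time is $2^{o(w)}$. ∎

## 4 Summary and Conclusion

We have studied how short a debugging session can be when the number of reasoner calls is polynomial.

1. *Upper bounds.* With dual queries, $O(c\log n\log^2m)$ expected queries suffice, and only one diagnosis is computed per round. With given conflict sets and a minimal true diagnosis, the factor $c$ can be removed at the cost of replacing $\log m$ by $\log(mk)$.
2. *Lower bounds.* In the range of Corollary 2, no black-box debugger improves on the first bound by more than a factor $O(\log c)$. Under the randomized Exponential Time Hypothesis, the dependence on $c$ persists with full access to the DPI.
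3. *Query type.* With polynomially many black-box calls, explicit-entailments queries can be exponentially less efficient than dual queries, even for constant $c$ and $n$.

The results bound the number of queries and not their length, and they use no fault probabilities. When only a few axioms are faulty, plain group testing remains preferable.

Several questions stay open. The factor $\log c$ between our bounds is not closed, and for constant $c$ we do not know whether polynomial time permits $O(\log n)$ queries. It also remains to decide whether ordinary queries achieve a comparable bound in propositional logic with several negative test cases.
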